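# Repeating Mehrotra's Corrector Can Prevent Convergence from the Central Path in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis showed that a Mehrotra-type interior point method for Linear Programming (LP) can fail for every choice of stepsize. Her example uses a badly centred starting point and restricted centring parameters, and it does not apply to Mehrotra's own corrector. We remove these three restrictions for methods that apply an unscaled corrector at least twice on every iteration.

On an LP with three variables and one constraint, and from an open set of starting points, Mehrotra's algorithm with repeated correctors never reduces the initial duality gap by more than 0.5%. This holds for all centring parameters in $[0,1]$, for all common primal-dual stepsizes, and for the usual ratio test. Repeating columns of the LP puts the starting point exactly on the central path.

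For a bounded number of correctors, much larger examples allow arbitrary independent primal and dual stepsizes. They cover Mehrotra's centring rule, and the composite Newton method with centring parameters in any compact subinterval of $(0,1)$. They also show that, for the latter method with a fixed centring parameter $\sigma\ge 1/2$, the short-step restriction $1-\sigma=O(1/\sqrt n)$ cannot be relaxed by any linesearch.

## 1 Introduction

The main cost of an iteration of an Interior Point Method (IPM) is a matrix factorization. Mehrotra's Predictor-Corrector (MPC) algorithm [6] uses each factorization twice: once for a Newton direction, and once to correct its linearization error. The corrected direction has an error of its own, and it is natural to repeat the correction. This is the multiple predictor-corrector method of Carpenter, Lustig, Mulvey and Shanno [2]. Tapia, Zhang, Saltzman and Weiser [8] interpret Mehrotra's correction as a composite Newton step.

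Correctors can be harmful. Cartis [3] studied the Primal-Dual Corrector (PDC) algorithm, which is the composite Newton method with one corrector. She found a three-variable LP on which it fails whatever stepsizes are taken. This is the closest earlier result to ours, and it has three restrictions.

- The centring parameter $\sigma$ is fixed or nondecreasing.
- The starting point is far from the central path: one complementarity product is at most $\sigma^2/8$ times the average.
- The predictor includes the centring term. The MPC algorithm, whose predictor does not, is reported in [3] to solve the example.

For the MPC direction, Salahi, Peng and Terlaky [7] showed that staying in a neighbourhood of the central path can force very small steps. They recovered polynomial complexity by safeguarding the centring parameter. Other remedies scale the corrector by the square of the stepsize [10], or by a weight found in a linesearch [4]. Exponential lower bounds on the iteration count of path-following methods are also known [1], but they concern methods that converge. We know of no earlier LP example in which a Mehrotra-type direction fails for all centring parameters and all common stepsizes, nor of one in which it fails for all stepsizes from a central point.

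We construct such examples for methods that use at least two unscaled correctors on every iteration. All statements refer to exact arithmetic.

Theorem 3.1 concerns Mehrotra's predictor. The centring parameter, the number of correctors (at least two) and the common stepsize may be chosen freely on each iteration, and the ratio test with separate stepsizes is also allowed. One LP defeats all these choices, and it has a version in which the starting point is exactly central. Thus no safeguard that acts only on the centring parameter and the common stepsize can ensure convergence.

Theorem 3.3 allows arbitrary independent primal and dual stepsizes, as in [3], and it covers the PDC predictor as well. Its starting point is again central. It requires an upper bound on the number of correctors and some conditions on the centring parameters, and its dimension is very large.

Section 2 defines the algorithm. Sections 3.1 and 3.2 present the two examples. Section 4.1 shows that two correctors is the least number for which Theorem 3.1 can hold, and that Theorem 3.3 locates the limit of the short-step regime up to a factor depending only on the bound on the number of correctors. Section 4.2 discusses implementations. The estimates for the directions are proved in Appendix A.

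## 2 The Repeated Corrector (RC) algorithm

**Setting the framework** We consider the pair of problems

$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{P}$$

$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\quad s\ge0, \tag{D}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. A point $w=(x,y,s)$ is *strictly feasible* if it satisfies the equations and $x>0$, $s>0$. Its duality gap is $x^\top s$, and we set $\mu:=x^\top s/n$. We write $X$, $S$, $dX$, $dS$ for the diagonal matrices formed from $x$, $s$, $dx$, $ds$, and $e$ for a vector of ones. A strictly feasible point is *central* if $XSe=\mu e$.

**Description of the algorithm** At a strictly feasible point, choose centring parameters $0\le\hat\sigma\le\sigma\le1$ and a number $\ell\ge1$ of correctors. The directions $dw^{[j]}$, for the *levels* $j=0,\dots,\ell$, are the unique solutions of

$$
\begin{aligned}
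&A\,dx^{[j]}=0,\qquad A^\top dy^{[j]}+ds^{[j]}=0,\\
&S\,dx^{[0]}+X\,ds^{[0]}=\hat\sigma\mu e-XSe,\\
&S\,dx^{[j]}+X\,ds^{[j]}=\sigma\mu e-XSe-dX^{[j-1]}dS^{[j-1]}e,\qquad j\ge1.
\end{aligned}\tag{2.1}
$$

The search direction is $dw:=dw^{[\ell]}$, and the new point is

$$x^+:=x+\theta_p\,dx,\qquad (y^+,s^+):=(y,s)+\theta_d\,(dy,ds). \tag{2.2}$$

**The RC algorithm:**

Let $w^0$ be strictly feasible and let $\epsilon>0$. For $k=0,1,\dots$, do:

Step 1: Stop if $(x^k)^\top s^k\le\epsilon$.

Step 2: Choose $\hat\sigma^k$, $\sigma^k$ and $\ell^k$, and solve (2.1) at $w^k$.

Step 3: Choose $\theta_p^k,\theta_d^k\in(0,1]$ for which the point (2.2) is strictly feasible, and call this point $w^{k+1}$. $\diamond$

The choice $\hat\sigma=0$ gives the MPC direction when $\ell=1$, and the multiple predictor-corrector direction when $\ell\ge2$. The choice $\hat\sigma=\sigma$ gives the PDC direction when $\ell=1$, and the level-$\ell$ composite Newton direction in general.

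Two popular rules will be mentioned. Let $\bar\theta_p$ and $\bar\theta_d$ be the steps along $dx$ and $ds$ to the boundary of the nonnegative orthant. The *ratio test*, with a parameter $\tau\in(0,1)$, takes

$$\theta_p:=\min(1,\tau\bar\theta_p),\qquad\theta_d:=\min(1,\tau\bar\theta_d). \tag{2.3}$$

*Mehrotra's centring rule* takes $\hat\sigma:=0$ and

$$\sigma:=\left(\frac{(x+\theta_p^a dx^{[0]})^\top(s+\theta_d^a ds^{[0]})}{x^\top s}\right)^3, \tag{2.4}$$

where $\theta_p^a$ and $\theta_d^a$ are the largest feasible steps in $(0,1]$ along $dx^{[0]}$ and $ds^{[0]}$.

## 3 Examples of failure of the RC algorithm

Let $B\ge20$, $W\ge2.5B^2$ and $\kappa\ge100$ be integers. Our basic problem is

$$\min\ x_1+x_2+x_3\quad\text{subject to}\quad Bx_1+x_2+\frac{x_3}{\kappa}=b:=\kappa+1+\frac BW,\quad x\ge0. \tag{3.1}$$

With $(a_1,a_2,a_3):=(B,1,1/\kappa)$, the dual slacks are $s_i=1-a_iy$. The solution $x^*=(b/B,0,0)$, $y^*=1/B$ is unique and nondegenerate. The point

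$$\bar x:=(1/W,\,1,\,\kappa^2),\qquad\bar y:=0,\qquad\bar s:=e \tag{3.2}$$

is strictly feasible, with duality gap $\bar\Gamma:=\kappa^2+1+1/W$.

The *split problem* is obtained from (3.1) by replacing $x_2$ by a sum of $W$ nonnegative variables, and $x_3$ by a sum of $\kappa^2W$ nonnegative variables. It has one constraint and $N:=1+W+\kappa^2W=W\bar\Gamma$ variables. Its point $(e/W,0,e)$ is central. The use of repetition to move the central path is known from Deza et al. [5].

In the split problem, all variables in one group have the same dual slack. We write $s_i$ for the slack of group $i$, and $x_i$ for the *sum* of the variables in that group, and likewise for directions. In this notation the central point above is (3.2). Summing (2.1) over each group gives

$$
\begin{aligned}
&\textstyle\sum_{i=1}^3 a_i\,dx_i^{[j]}=0,\qquad ds_i^{[j]}=-a_i\,dy^{[j]},\\
&s_i\,dx_i^{[0]}+x_i\,ds_i^{[0]}=\hat\nu_i-x_is_i,\\
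&s_i\,dx_i^{[j]}+x_i\,ds_i^{[j]}=\nu_i-x_is_i-dx_i^{[j-1]}ds_i^{[j-1]},\qquad j\ge1,
\end{aligned}\tag{3.3}
$$

for $i=1,2,3$. The *targets* are $\hat\nu_i=n_i\hat\sigma\mu$ and $\nu_i=n_i\sigma\mu$, where $n_i$ is the size of group $i$. Problem (3.1) is the case $n_1=n_2=n_3=1$, so the two problems can be analysed together.

Let $\Omega$ be the set of strictly feasible points with

$$y\ge-\frac1B,\qquad0.85\le x_2\le1.1,\qquad\frac{x_1}{s_1}\le\frac1{2B^2}. \tag{3.4}$$

A short calculation at the start of Appendix A gives

$$|x^\top s-\bar\Gamma|\le\kappa/4\qquad\text{for all }w\in\Omega. \tag{3.5}$$

An algorithm that cannot leave $\Omega$ therefore makes almost no progress.

### 3.1 Failure for all centring parameters

**Theorem 3.1** *Apply the RC algorithm to problem (3.1), or to the split problem, from any strictly feasible point with*

$$y^0\ge-\frac{0.02}{B},\qquad|x_2^0-1|\le0.01,\qquad\frac{x_1^0}{s_1^0}\le\frac1{2B^2}. \tag{3.6}$$

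*On each iteration let $\hat\sigma^k=0$, and let $\sigma^k\in[0,1]$ and $\ell^k\ge2$ be arbitrary. Suppose that each iteration uses either an arbitrary common stepsize $\theta_p^k=\theta_d^k$, or the ratio test (2.3) with an arbitrary $\tau^k\in(0,1)$. If the ratio test is used on the split problem, suppose also that the variables within each group are equal at $w^0$. Then*

$$(x^k)^\top s^k\ge\left(1-\frac1{2\kappa}\right)(x^0)^\top s^0\qquad\text{for all }k\ge0. \tag{3.7}$$

*In particular, (3.7) holds from the central point $(e/W,0,e)$ of the split problem.*

The point (3.2) satisfies (3.6) strictly, so the failure is not confined to exceptional starting points. As in [3], the proof rests on a sign pattern of the search direction that persists from one iterate to the next.

**Lemma 3.2** *Let $w\in\Omega$, $\hat\sigma=0$, $\sigma\in[0,1]$ and $\ell\ge2$. For either problem, the search direction satisfies*

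$$dy\ge100,\qquad-2\,dy\le B\,dx_1+dx_2<0,\qquad\frac{dx_1}{x_1}\le\frac{ds_1}{s_1}\le-10\,dy. \tag{3.8}$$

**Proof of Lemma 3.2.** See Appendix A. $\square$

**Proof of Theorem 3.1.** By (3.6), $w^0\in\Omega$. Suppose that $w^0,\dots,w^k\in\Omega$. We claim that on each of the iterations $0,\dots,k$,

$$\theta_p\le\theta_d\qquad\text{and}\qquad x_1^+/s_1^+\le x_1/s_1. \tag{3.9}$$

For a common stepsize, this follows directly from (3.8).

Consider the ratio test. In the split problem, variables in one group that start equal remain equal, because (2.1) has a unique solution. So the test may be applied to the sums. The ratio $ds_i/s_i=-dy/(1/a_i-y)$ is smallest for $i=1$. By (3.8), $dx_3=-\kappa(B\,dx_1+dx_2)>0$ and $dx_2>-2\,dy$. Hence $dx_2/x_2>-3\,dy$, and $dx_i/x_i$ is also smallest for $i=1$. It follows from (3.8) that $\bar\theta_p\le\bar\theta_d<1$. Both $x_1$ and $s_1$ are therefore multiplied by $1-\tau$, which proves (3.9).

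By (3.8) and (3.9), on each of these iterations $y$ increases and $x_1$ decreases. Moreover, $Bx_1+x_2$ decreases by at most twice the increase in $y$. Strict feasibility gives $y^{k+1}<1/B$, so $y^{k+1}-y^0<1.02/B\le0.051$. Also, $Bx_1^0\le s_1^0/(2B)\le0.05$. Therefore

$$0.99-0.102\le x_2^{k+1}\le1.01+0.05.$$

Together with (3.9) and $y^{k+1}>y^0$, this shows that $w^{k+1}\in\Omega$. By induction all iterates lie in $\Omega$, and (3.5) gives

$$\frac{(x^k)^\top s^k}{(x^0)^\top s^0}\ge\frac{\bar\Gamma-\kappa/4}{\bar\Gamma+\kappa/4}\ge1-\frac1{2\kappa}.\qquad\square$$

**Example.** The smallest admissible parameters give the problem

$$\min\ x_1+x_2+x_3\quad\text{subject to}\quad20x_1+x_2+0.01x_3=101.02,\quad x\ge0,$$

with starting point $x^0=(0.001,\,1,\,10^4)$, $y^0=0$. By (3.5), the duality gap stays above $9976$. Table 1 lists the first directions at this point. It is an illustration and is not used in the proofs.

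| $j$ | $dx_1^{[j]}$ | $dx_2^{[j]}$ | $dx_3^{[j]}$ | $dy^{[j]}$ |
|---|---|---|---|---|
| 0 | $0.841$ | $41.1$ | $-5.79\cdot10^3$ | $42.1$ |
| 1 | $5.76\cdot10^2$ | $-4.84\cdot10^3$ | $-6.69\cdot10^5$ | $-6.57\cdot10^3$ |
| 2 | $-6.34\cdot10^7$ | $6.49\cdot10^8$ | $6.18\cdot10^{10}$ | $6.18\cdot10^8$ |

Table 1: The solutions of (3.3) at the starting point for $\hat\sigma=\sigma=0$, to three digits.

The predictor increases $x_1$ and decreases $s_1$, as the solution requires. The first corrector overcompensates for the negative product of these changes, and increases both variables. The second overcompensates in turn, and decreases both. A product of two decreases is again positive, so further correctors do not reverse these two signs. $\diamond$

### 3.2 Failure for independent primal and dual stepsizes

The proof above needs (3.9). To dispense with it, we join the split problem to a copy of its dual. The first part will limit the primal steps, and the second the dual steps.

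Let $\mathbf a\in\mathbb R^N$ be the constraint vector of the split problem, and let the rows of $Z$ form a basis of $\mathbf a^\perp$. Consider

$$\min\ e^\top x+\tfrac1W e^\top x'\quad\text{subject to}\quad\mathbf a^\top x=b,\quad Zx'=Ze,\quad x\ge0,\quad x'\ge0. \tag{3.10}$$

This problem has $n=2N$ variables. Denote its dual slacks by $(s,s')$. The point with zero multipliers and

$$x=s'=e/W,\qquad s=x'=e \tag{3.11}$$

is central.

**Theorem 3.3** *Let $M\ge2$, $\kappa\ge100$ and $B\ge2000^{2^M}$ be integers, and let $W:=(28B)^{M+2}$. Apply the RC algorithm to (3.10) from the central point (3.11). Suppose that on every iteration*

$$2\le\ell\le M,\qquad K:=\kappa(1-\hat\sigma)\ge100,\qquad\sigma\ge K^2\exp(-B). \tag{3.12}$$

*Then, for all choices of the primal and dual stepsizes, the duality gap never falls below $1-1/(4\kappa)$ times its initial value.*

We need a quantitative counterpart of Lemma 3.2. Put $\eta:=\exp(-2B)$ and $R:=2000^{2^{M-1}}$, and let

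$$\Omega_1:=\{w\in\Omega:\ 0\le y\le1/(2B),\ \ x_1\le1/W\}.$$

**Lemma 3.4** *Take the parameters of Theorem 3.3. Consider (3.3) at $w\in\Omega_1$ with targets $\hat\nu=\hat\sigma\gamma\bar x$ and $\nu=\sigma\gamma\bar x$, where $0\le\hat\sigma\le\sigma\le1$ and $|\gamma-1|\le1/(4\kappa)$. If $K\ge100$, then $dy^{[0]}\ge35$. If all of (3.12) holds, then the direction at level $\ell$ satisfies*

$$dy>0,\qquad-2\,dy\le B\,dx_1+dx_2<0,\qquad-W\,dx_1\ge\frac{B^3}{240}(Wx_1+\eta)\,dy. \tag{3.13}$$

*In that case, the values of $dy$ at any two points of $\Omega_1$, for the same targets and the same $\ell$, differ by a factor of at most $R$.*

**Proof of Lemma 3.4.** See Appendix A. $\square$

**Proof of Theorem 3.3.** Feasibility in (3.10) and its dual implies $\mathbf a^\top s'=b$ and $x'=e-y'\mathbf a$ for some scalar $y'$. Hence $w=(x,y,s)$ and $w':=(s',y',x')$ are both strictly feasible points of the split problem. Initially both equal its central point $(e/W,0,e)$.

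The complementarity equations in (2.1) are symmetric in the primal variables and the dual slacks. So (2.1) for problem (3.10) gives the systems (3.3) at $w$ and at $w'$, with the same targets. If $\Gamma$ and $\Gamma'$ are the gaps of $w$ and $w'$, these targets are $\hat\sigma\gamma\bar x$ and $\sigma\gamma\bar x$, where $\gamma=(\Gamma+\Gamma')/(2\bar\Gamma)$. In the update of $w'$, the roles of $\theta_p$ and $\theta_d$ are exchanged.

Suppose that both points lie in $\Omega_1$ on iterations $0,\dots,k$, as they do for $k=0$. Then $|\gamma-1|\le1/(4\kappa)$ by (3.5), and Lemma 3.4 applies on these iterations. Put $\xi^r:=Wx_1^r$, so that $1=\xi^0>\dots>\xi^{k+1}>0$. By (3.13),

$$\sum_{r=0}^k\theta_p^r\,dy^r\le\frac{240}{B^3}\sum_{r=0}^k\frac{\xi^r-\xi^{r+1}}{\xi^r+\eta}\le\frac{240}{B^3}\int_0^1\frac{d\xi}{\xi+\eta}\le\frac{720}{B^2}. \tag{3.14}$$

The same argument for $w'$ gives $\sum_{r\le k}\theta_d^r\,(dy')^r\le720/B^2$. Since $dy^r\le R\,(dy')^r$ and $B\ge R^2\ge1440R$, we obtain

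$$0<y^{k+1}=\sum_{r=0}^k\theta_d^r\,dy^r\le\frac{720R}{B^2}\le\frac1{2B}.$$

By (3.13) and (3.14), $Bx_1+x_2$ has decreased from $1+B/W$ by at most $1440/B^2\le1/B$. Hence $1-1/B\le x_2^{k+1}\le1+B/W$. Finally, $x_1^{k+1}\le1/W$ and $x_1^{k+1}/s_1^{k+1}\le2/W\le1/(2B^2)$.

Thus $w^{k+1}\in\Omega_1$, and by symmetry $(w')^{k+1}\in\Omega_1$. Both sequences therefore stay in $\Omega$, and (3.5) gives the conclusion. $\square$

**Corollary 3.5** *Fix $M\ge2$. In each of the following cases there is an LP with a central starting point from which the duality gaps of the RC algorithm stay above 99% of their initial value, for all $\ell^k\in\{2,\dots,M\}$ and all primal and dual stepsizes.*

*(a) The centring parameters are given by Mehrotra's rule (2.4).*

*(b) The parameters $\hat\sigma^k=\sigma^k$ are chosen arbitrarily in a given interval $[\sigma_-,\sigma_+]\subset(0,1)$.*

*(c) The parameters are $\hat\sigma^k=\sigma^k=\sigma$ for a given $\sigma\in[1/2,1)$. In this case the LP has at most $C_M/(1-\sigma)^2$ variables, where $C_M$ depends only on $M$.*

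**Proof.** (a) Take $\kappa=100$ and $B=2000^{2^M}$, so that $K=100$. We verify the condition on $\sigma$ within the induction above. When $w,w'\in\Omega_1$, Lemma 3.4 gives $ds_1^{[0]}/s_1\le-35B$, so $\theta_d^a\le1/(35B)$. The same bound at $w'$ gives $\theta_p^a\le1/(35B)$.

For any LP with $\hat\sigma=0$, equations (2.1) imply $(dx^{[0]})^\top ds^{[0]}=0$ and

$$s^\top dx^{[0]}=-\sum_i\frac{s_i}{x_i}\big(dx_i^{[0]}\big)^2\le0.$$

Similarly $x^\top ds^{[0]}\le0$, and these two numbers add up to $-x^\top s$. The fraction in (2.4) thus lies in $[1-1/(35B),1]$. Hence $\sigma\in[1/2,1]$, and (3.12) holds.

(b) Take $\kappa=\lceil100/(1-\sigma_+)\rceil$, and an admissible $B\ge\log(\kappa^2/\sigma_-)$.

(c) Take $\kappa=\lceil100/(1-\sigma)\rceil$ and $B=2000^{2^M}$. Then $100\le K\le101$, so (3.12) holds. Also $n\le3W\kappa^2\le3\cdot101^2\,W/(1-\sigma)^2$, and $W$ depends only on $M$. $\square$

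## 4 Conclusions

### 4.1 Overcoming the failure: one corrector, or short steps

Two convergence statements show how far the examples can be pushed. They use standard path-following arguments (see [7] and Chapter 5 of [9]), and we include them only to establish sharpness. Convergence of a short-step PDC algorithm is already noted in [3].

Write $\pi_i:=x_is_i$ and $q_i^{[j]}:=dx_i^{[j]}ds_i^{[j]}$, and let $r^{[j]}$ be the right-hand side of the complementarity equation at level $j$ of (2.1). The entries of $q^{[j]}$ add up to zero. Together with the inequality $4uv\le(u+v)^2$, this gives

$$q_i^{[j]}\le\frac{(r_i^{[j]})^2}{4\pi_i},\qquad\|q^{[j]}\|_1\le\sum_i\frac{(r_i^{[j]})^2}{2\pi_i}. \tag{4.1}$$

It also shows that a common step $\theta$ multiplies $\mu$ by $1-\theta(1-\sigma)$.

**Proposition 4.1** *Let $w^0$ be strictly feasible, and let $\sigma^k=\sigma\in(0,1)$ for all $k$. In each of the following cases, the iterates are strictly feasible and their duality gaps tend to zero geometrically.*

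*(a) $x_i^0s_i^0\ge\sigma\mu^0/2$ for all $i$, $\ell^k=1$, $\hat\sigma^k\in[0,\sigma]$ and $\theta_p^k=\theta_d^k=\sigma^2/(6n^2)$.*

*(b) $\|X^0S^0e-\mu^0e\|_2\le\mu^0/5$, $1-\sigma\le1/(10\sqrt n)$, $\ell^k$ is arbitrary, $\hat\sigma^k=\sigma$ and $\theta_p^k=\theta_d^k=1$.*

**Proof.** It suffices to show that one iteration preserves positivity and the condition on the products. We scale so that $\mu=1$.

(a) Since $\pi_i\ge\sigma/2$, both $|\hat\sigma-\pi_i|$ and $|\sigma-\pi_i|$ are at most $\pi_i$. By (4.1), $q_i^{[0]}\le\pi_i/4$ and $\|q^{[0]}\|_1\le n/2$. Hence $\|r^{[1]}\|_1\le3n/2$ and $\|q^{[1]}\|_1\le9n^2/(4\sigma)$. For $0\le\theta\le\sigma^2/(6n^2)$, the $i$th product after a step $\theta$ is therefore at least

$$\left(1-\tfrac54\theta\right)\tfrac\sigma2+\theta\sigma-\tfrac38\theta\sigma=\tfrac\sigma2.$$

No variable vanishes along the step, and $\mu$ decreases, so the condition is preserved.

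(b) We have $\pi_i\ge0.8$ and $\|r^{[0]}\|_2^2=\|\pi-e\|_2^2+n(1-\sigma)^2\le0.05$. Since $(\sqrt{0.05}+0.06)^2/1.6<0.06$, induction on $j$ in (4.1) gives $\|q^{[j]}\|_2\le0.06$ for all $j$. After a step $\theta\in[0,1]$, the vector of products is

$$(1-\theta)\pi+\theta(\sigma e-q^{[\ell-1]})+\theta^2q^{[\ell]}>0.$$

At $\theta=1$, its distance from $\sigma e$ is at most $0.12\le\sigma/5$. $\square$

The hypothesis on $w^0$ in (a) holds at every strictly feasible point when $\sigma$ is small enough. So no LP has the property in Theorem 3.1 with a single corrector: two is the least possible number.

Next fix $M$, and consider the composite Newton method with between $2$ and $M$ correctors, a fixed $\sigma\in[1/2,1)$ and a central start. If $1-\sigma\le1/(10\sqrt n)$, full steps drive the gap to zero on every LP with at most $n$ variables. If $1-\sigma\ge\sqrt{C_M/n}$, Corollary 3.5(c) gives such an LP on which every choice of stepsizes fails. The order $1/\sqrt n$ is thus exact.

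### 4.2 The relevance of the examples to implementations

The examples do not show that the MPC algorithm with its usual single corrector fails. They do not cover methods that scale the correctors [4, 10], or implementations that choose the number of corrections dynamically and may stop after the first. The constants have not been optimized, and those of Theorem 3.3 are far beyond practical sizes.

What the examples show is that discarding or scaling later correctors matters for convergence itself, and not only for speed. With one corrector, a suitable centring parameter and common stepsize always give convergence. If two or more unscaled Mehrotra correctors are retained on every iteration, there may be no such choice, even from a point on the central path.

## A Appendix

We first collect bounds that hold on $\Omega$ and rewrite (3.3). We then prove two auxiliary lemmas, from which Lemmas 3.2 and 3.4 follow.

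Put

$$u_i:=a_ix_i,\qquad\beta_i:=a_i/s_i,\qquad D_i:=u_i\beta_i,\qquad D:=D_1+D_2+D_3.$$

On $\Omega$ we have $|y|\le1/B\le0.05$. Hence $s_1\le2$, $|s_2-1|\le0.05$ and $|s_3-1|\le0.05/\kappa$. From (3.4), $u_1+u_2+u_3=b$ and $B/W\le0.02$, we obtain

$$
\begin{gathered}
u_1\le0.05,\qquad0.85\le u_2\le1.1,\qquad|u_3-\kappa|\le0.17,\\
\beta_1\ge10,\qquad0.95\le\beta_2\le1.06,\qquad\beta_3\le0.011,\\
D_1\le0.5,\qquad0.8\le D_2\le1.16,\qquad0.99\le D_3\le1.01,\qquad1.79\le D\le2.7.
\end{gathered}\tag{A.1}
$$

Moreover, $|x_1s_1-1/W|\le0.005$, $|x_2s_2-1|\le0.2$ and $|x_3s_3-\kappa^2|=\kappa|u_3s_3-\kappa|\le0.221\kappa$. Adding these three bounds proves (3.5).

We describe the direction at level $j$ by

$$t_j:=-dy^{[j]},\qquad z_j:=B\,dx_1^{[j]},\qquad p_j:=B\,dx_1^{[j]}+dx_2^{[j]}=-a_3\,dx_3^{[j]}.$$

Let $\hat F_i:=\beta_i\hat\nu_i-u_i$ and $F_i:=\beta_i\nu_i-u_i$. Multiplying the complementarity equations in (3.3) by $\beta_i$ gives

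$$a_i\,dx_i^{[j]}+D_it_j=H_i^{[j]},\quad\text{where}\quad H_i^{[0]}:=\hat F_i,\quad H_i^{[j+1]}:=F_i-\beta_it_j\,a_i\,dx_i^{[j]}. \tag{A.2}$$

Consequently,

$$Dt_j=\sum_{i=1}^3H_i^{[j]},\qquad z_j=H_1^{[j]}-D_1t_j,\qquad p_j=D_3t_j-H_3^{[j]}. \tag{A.3}$$

We call level $j$ *aligned* if

$$|t_j|\ge100,\quad\frac12\le\frac{p_j}{t_j}\le2,\quad\frac{z_j}{t_j}\ge D_1,\quad|F_1|\le3|z_j|,\quad|F_2|+|F_3|\le3|t_j|. \tag{A.4}$$

The first corrector produces alignment with $t_1>0$. Every later corrector preserves alignment and makes $t_j$ negative.

**Lemma A.1** *Let $w\in\Omega$, let the targets be nonnegative, and put $T:=-t_0$. Suppose that*

$$T\ge35,\qquad|\hat F_3|\le3T,\qquad|F_3|\le3T,\qquad\hat\nu_2\le2,\qquad\nu_2\le\nu_1+2. \tag{A.5}$$

*Then level 1 is aligned. Moreover, $H:=H_1^{[1]}$ satisfies*

$$\beta_1(\nu_1+0.99D_1T^2)\le H\le\beta_1(\nu_1+\beta_1T\hat\nu_1+D_1T^2), \tag{A.6}$$

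$$H/2\le z_1\le H,\qquad0.2T^2\le t_1\le H+T^2. \tag{A.7}$$

**Proof.** Write $H_i:=H_i^{[1]}$ and $\lambda_i:=\beta_iT$. Then $\lambda_1\ge350$ and $\lambda_2\ge33$. By (A.2),

$$a_i\,dx_i^{[0]}=\hat F_i+D_iT=\beta_i\hat\nu_i+u_i(\lambda_i-1), \tag{A.8}$$

$$H_i=F_i+\lambda_ia_i\,dx_i^{[0]}=\beta_i(\nu_i+\lambda_i\hat\nu_i)+u_i(\lambda_i^2-\lambda_i-1). \tag{A.9}$$

For $i=1$, (A.9) gives (A.6), because $u_1\lambda_1^2=\beta_1D_1T^2$. For $i=2$, it gives

$$\beta_2\nu_2+0.74T^2\le H_2\le1.06(\nu_1+2)+2.25T+1.24T^2.$$

By (A.8), $dx_1^{[0]}$ and $dx_2^{[0]}$ are positive, so $dx_3^{[0]}$ is negative. Then (A.8) for $i=3$ shows that $\lambda_3<1$ and $-3T\le a_3\,dx_3^{[0]}<0$. Hence $-6T\le H_3\le3T$. Since $T\ge35$, we conclude that

$$\beta_2\nu_2+0.56T^2\le H_2+H_3\le1.06\nu_1+1.4T^2. \tag{A.10}$$

We now use $Dt_1=H+H_2+H_3$. The bounds on $t_1$ in (A.7) follow from (A.10), (A.1) and $0\le\nu_1\le H/10$. In particular $t_1\ge7T\ge100$, and

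$$\frac{p_1}{t_1}=D_3-\frac{H_3}{t_1}\in\left[0.99-\tfrac37,\ 1.01+\tfrac67\right]\subset\left[\tfrac12,2\right].$$

The lower bound in (A.10) also gives

$$|F_2|+|F_3|\le\beta_2\nu_2+1.1+3T\le Dt_1\le3t_1.$$

Finally, (A.10) and (A.6) imply

$$D_1(H_2+H_3)\le0.53\nu_1+1.4D_1T^2\le1.5H/\beta_1\le0.15H.$$

Thus $0<D_1t_1\le(0.5H+0.15H)/1.79\le H/2$. By (A.3), $H\ge z_1\ge H/2\ge D_1t_1$. The remaining condition in (A.4) follows from $|F_1|\le\beta_1\nu_1+u_1\le H\le2z_1$. $\square$

**Lemma A.2** *Let $w\in\Omega$, and let level $j\ge1$ be aligned. Then level $j+1$ is aligned and $t_{j+1}<0$. With $E_1:=\beta_1t_jz_j$ and $E_2:=t_jp_j$, we have*

$$0.3(E_1+E_2)\le|t_{j+1}|\le0.7(E_1+E_2),\qquad E_1/2\le|z_{j+1}|\le2E_1. \tag{A.11}$$

**Proof.** By (A.4), $E_1\ge1000|z_j|>0$ and $E_2\ge t_j^2/2\ge50|t_j|$. Therefore

$$|F_1|\le0.003E_1,\qquad|F_2|+|F_3|\le0.06E_2.$$

Since $dx_2^{[j]}=p_j-z_j$, relations (A.2) and (A.3) give

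$$-Dt_{j+1}=(1-\beta_2/\beta_1)E_1+(\beta_2-\beta_3)E_2-(F_1+F_2+F_3).$$

By (A.1), the right-hand side lies between $0.85(E_1+E_2)$ and $1.15(E_1+E_2)$. This proves that $t_{j+1}<0$, and gives the first part of (A.11). In particular $|t_{j+1}|\ge15|t_j|$, so the first and last conditions in (A.4) hold at level $j+1$.

Next, $|H_3^{[j+1]}|=|F_3+\beta_3E_2|\le0.071E_2\le0.24|t_{j+1}|$. By (A.3), $p_{j+1}/t_{j+1}\in[0.75,1.25]$, which gives the second condition.

For the other two conditions, note that

$$D_1E_2\le2D_1t_j^2\le2t_jz_j=2E_1/\beta_1\le0.2E_1.$$

Hence $D_1|t_{j+1}|\le0.7(0.5+0.2)E_1=0.49E_1$. It follows that

$$-z_{j+1}=E_1-F_1-D_1|t_{j+1}|\in[0.507E_1,\ 1.003E_1].$$

This proves the second part of (A.11). It also gives $z_{j+1}/t_{j+1}\ge D_1$ and $|z_{j+1}|\ge|z_j|\ge|F_1|/3$. $\square$

**Proof of Lemma 3.2.** We verify (A.5). Here $\hat\nu=0$, so $\hat F_i=-u_i$ and $T=b/D\ge101/2.7>35$. Also $|\hat F_3|=u_3\le b=DT\le3T$.

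By (3.5), $\nu_3\le x^\top s\le1.01\kappa^2$. Thus $0\le\beta_3\nu_3\le2u_3$, and so $|F_3|\le u_3\le3T$. For problem (3.1) we have $\nu_2=\nu_1$. For the split problem, $\nu_2=\sigma x^\top s/\bar\Gamma\le2$. So (A.5) holds in both cases.

By Lemmas A.1 and A.2, every level $\ell\ge2$ is aligned and has $t_\ell<0$. Since $dy=-t_\ell$, the first two conditions in (A.4) give the first two claims in (3.8). The third condition gives $z_\ell\le D_1t_\ell$, so

$$\frac{dx_1}{x_1}=\frac{z_\ell}{u_1}\le\beta_1t_\ell=\frac{ds_1}{s_1}\le-10\,dy.\qquad\square$$

**Proof of Lemma 3.4.** On $\Omega_1$ we have $B\le\beta_1\le2B$. Put $\xi:=Wx_1\in(0,1]$, so that $u_1=B\xi/W$.

The form of the targets and (A.1) give $|\hat F_1|\le0.05$ and $|\hat F_2|\le1.1$. Since $|\gamma/s_3-1|\le0.31/\kappa$ and $|u_3-\kappa|\le0.17$, we also have

$$|\hat F_3+K|\le0.5,\qquad|F_3+\kappa(1-\sigma)|\le0.5.$$

Thus $|DT-K|\le2$. For $K\ge100$, this implies

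$$dy^{[0]}=T\ge35,\qquad(K+0.5)/3\le T\le K.$$

As $0\le\kappa(1-\sigma)\le K$ and $\hat\nu_2\le\nu_2\le2$, all of (A.5) holds. So every level $j\ge1$ is aligned, and $t_j<0$ for $j\ge2$. This proves the first two claims in (3.13).

By (3.12), $\sigma/(B^2K^2)\ge\eta$. We substitute $\beta_1D_1=u_1\beta_1^2$ and the bounds on $\beta_1$ and $T$ into (A.6), and obtain

$$\frac{B^3K^2}{10W}(\xi+\eta)\le H\le\frac{4B+8B^2K+4B^3K^2}{W}\le\frac{5B^3K^2}{W}\le K^2.$$

Put $\zeta_j:=z_j/t_j$, which is positive for $j\ge1$. Then (A.7) yields

$$\frac{K^2}{45}\le t_1\le2K^2,\qquad\frac{B^3(\xi+\eta)}{40W}\le\zeta_1\le\frac{225B^3}{W}. \tag{A.12}$$

In Lemma A.2 we have $E_1=\beta_1\zeta_jt_j^2$ and $t_j^2/2\le E_2\le2t_j^2$. Hence (A.11) gives $|t_{j+1}|\ge t_j^2/7$ and $\zeta_{j+1}\le28B\zeta_j$. For $1\le j\le M-1$, it follows that

$$\beta_1\zeta_j\le\frac{450B^4(28B)^{j-1}}{W}\le\frac{(28B)^{j+3}}{W}\le1.$$

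Thus $E_1\le t_j^2$ at these levels, and (A.11) gives

$$t_j^2/7\le|t_{j+1}|\le3t_j^2,\qquad\zeta_{j+1}\ge B\zeta_j/6\ge\zeta_j,\qquad1\le j\le M-1. \tag{A.13}$$

For $2\le\ell\le M$ we deduce that

$$\zeta_\ell\ge\frac{B\zeta_1}{6}\ge\frac{B^4(\xi+\eta)}{240W}.$$

Since $-W\,dx_1=(W/B)\,\zeta_\ell\,dy$, this is the last claim in (3.13).

Finally, take two points of $\Omega_1$ with the same targets. Let $\rho_j\ge1$ be the ratio of the larger to the smaller of their values of $|t_j|$. By (A.12), $\rho_1\le90$, and by (A.13), $21\rho_{j+1}\le(21\rho_j)^2$ for $j\le M-1$. Therefore $\rho_\ell\le1890^{2^{\ell-1}}\le R$. $\square$
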